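\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{cite,amsmath,amsthm,amssymb,algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\obj}{\tilde{\Phi}}
\newcommand{\Sc}{\mathcal{R}}
\newcommand{\Pl}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vs}{\varsigma}

\begin{document}
\title{\LARGE\bf Which Users Can Be Served?\\
Real-time Preference Optimization on Lipschitz Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In real-time preference optimization, a controller steers a plant while a user reports whether each time step is better than the one before. We determine which user models allow exact convergence to the optimal steady state. We consider Lipschitz, exponentially stable plants with a Lipschitz utility that is smooth and strongly convex in steady state. The user's response function is monotone, and is either known or an unknown member of a countable union of compact families of continuous functions. Convergence is achievable if and only if every pair of response functions passes a half-plane test near the origin. One controller therefore serves all prospect-theory users with unknown loss aversion, power-law exponents and regular link. When the test fails, there is a nonsmooth plant on which two users with different optima answer with the same probabilities under all inputs. This happens for noise-free users and for users with a perception threshold. For every known H\"older response function, and plant classes with sufficiently large constants, we also determine the optimal convergence time up to logarithmic factors in time and accuracy.
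\end{abstract}

\section{Introduction}
A controller that adapts to a person can ask a simple question: is this better than a moment ago? What it learns depends on how changes in utility are turned into answers. People weigh losses more heavily than gains and perceive both nonlinearly \cite{tk}. They may fail to notice small changes \cite{luce}. These traits differ between individuals and are rarely known to the designer. It is therefore important to know which of them a controller can overcome.

Online Feedback Optimization (OFO) steers a plant to an optimal steady state using measurements taken in closed loop \cite{hauswirth}. Model-free versions need only numerical values of the objective \cite{he,robert}. Wang, Xu and Jones \cite{wang} replaced these values by comparisons between consecutive time steps. For a Bradley--Terry user and a sufficiently fast plant, they bound the distance to the optimum by a decaying term plus a constant. They note an extension to symmetric S-shaped links, and leave other user models, including the noise-free one, as an open direction.

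Without plant dynamics, a wide range of users can be handled. Smooth symmetric links admit regret bounds \cite{yue,kumagai}, and links that behave like a power near zero admit polynomial query bounds \cite{jamieson,saha}. Noise-free comparisons are the easiest case, giving linear convergence for smooth, strongly convex objectives \cite{jamieson}. Recent work on comparison oracles includes \cite{scheinberg,richtarik}. These methods present the two candidates to the user directly.

A plant removes this possibility. Two steady states are separated by a transient, so their utility difference is split into many increments, and the user judges each one separately. The controller needs the sum of the increments, but the plant chooses the split. Noisy numerical differences can simply be added along a path, as in \cite{edge}. Answers distorted by an unknown nonlinearity cannot. To our knowledge, no condition on the user has been shown to be both necessary and sufficient in this setting.

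We give such a condition for Lipschitz, exponentially stable plants with a smooth, strongly convex steady-state utility (Theorem~\ref{th:main}). It covers every known monotone response function, and every countable union of compact families of continuous ones. When it holds, a controller converges almost surely without knowing any constant of the plant. When it fails, a plant can hide the optimum completely, even from a controller that knows the plant and measures its state. In particular, under the plant assumptions of \cite{wang}, with no restriction on speed, no controller converges in general for a noise-free user. For a known H\"older response function, Theorem~\ref{th:rate} identifies the optimal convergence time up to logarithmic factors in time and accuracy. The impossibility results and lower bounds use a specially built slow, nonsmooth plant. We do not claim them for differentiable plants.

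\section{Problem Formulation and Preliminaries}
\subsection{Notation}
The Euclidean norm is $\|\cdot\|$, the coordinates of a vector $p$ are $p^{(i)}$, and $\mathbf e_i$ is the $i$th basis vector. We write $t_+=\max\{t,0\}$. For a function $\psi$ with values in $[0,1]$, we set $\bar\psi=\arcsin\sqrt\psi$.

\subsection{Problem Formulation}
Following \cite{wang}, we consider a plant
\begin{equation}
x_{k+1}=f(x_k,u_k)
\end{equation}
with a latent utility $\Phi(x,u)$ to be minimized. The state has any finite dimension, and inputs lie in $U=\{u\in\R^n:\|u\|\le2\}$. One number $\Lambda\ge2$ bounds all constants.

\begin{assumption}\label{as:plant}
The map $f$ is $\Lambda$-Lipschitz and has a $\Lambda$-Lipschitz steady-state map $h$. Under any constant input $u$, every trajectory satisfies
\[
\|x_k-h(u)\|\le\Lambda e^{-k/\Lambda}\|x_0-h(u)\|.
\]
The closed loop starts within distance $\Lambda$ of $h(0)$.
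\end{assumption}

\begin{assumption}\label{as:util}
The utility is $\Lambda$-Lipschitz in $x$. The function $\obj(u)=\Phi(h(u),u)$ is $\Lambda$-smooth and $\Lambda^{-1}$-strongly convex on $U$, and its minimizer satisfies $\|u^*\|\le1$.
\end{assumption}

We denote the class of these instances by $\Pl(\Lambda)$. Each satisfies the Lyapunov inequalities of \cite{wang}, with $V(x_0,u)=\sum_k\|x_k-h(u)\|^2$. Compared with that work, we require $f$ to be Lipschitz and bound the inputs. We place no limit on how slow the plant is.

\subsection{User model}
The improvement at step $k\ge1$ is
\[
d_k=\Phi(x_k,u_{k-1})-\Phi(x_{k+1},u_k).
\]

\begin{assumption}\label{as:user}
Conditionally on the past, the user answers ``better'' with probability $\psi(d_k)$ and ``worse'' otherwise. The response function $\psi:\R\to[0,1]$ is nondecreasing.
\end{assumption}

The Bradley--Terry user has $\psi(t)=1/(1+e^{-t})$, and the noise-free user has $\psi(t)=(1+\operatorname{sign}t)/2$. A controller chooses inputs from past answers, possibly at random. It knows only a family $\Psi$ that contains $\psi$.

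We call $\Psi$ \emph{admissible} if it is a single function, or if it consists of continuous functions and is a countable union of sets that are compact in the uniform norm on $[-1,1]$. A controller \emph{serves} $\Psi$ if $(x_k,u_k)\to(h(u^*),u^*)$ almost surely, for every $\psi\in\Psi$, every $\Lambda$ and every instance in $\Pl(\Lambda)$.

For two users and $\eta\ge0$, consider the pairs of improvements to which they respond almost alike,
\[
G_\eta=\{(t_1,t_2):|\bar\psi_1(t_1)-\bar\psi_2(t_2)|\le\eta\}.
\]
Let $\Theta=\{\pm(\lambda,\lambda-1):0\le\lambda\le1\}$, and define
\begin{equation}\label{eq:w}
w(r,\eta)=\min_{\theta\in\Theta}\ \sup_{p\in G_\eta\cap[-r,r]^2}\ip{\theta}{p}_+,
\end{equation}
where an empty supremum is zero. Thus $w$ measures how far $G_\eta$ is, at scale $r$, from lying on one side of a line of nonnegative slope through the origin. The slope acts as an exchange rate between the two utility scales.

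\begin{definition}
The users $\psi_1,\psi_2$ are \emph{confusable} if
\[
\liminf_{r\downarrow0}\,w(r,0)/r>0.
\]
Let $\varepsilon\in(0,1]$. A finite set $\Sc\subset(0,\varepsilon]$ and a number $\eta\in(0,2]$ \emph{resolve} $\Psi$ at level $\varepsilon$ if every pair in $\Psi$ has $w(r,\eta)\le\varepsilon r$ for some $r\in\Sc$.
\end{definition}

Pairs always include the case $\psi_1=\psi_2$.

\section{Descent direction estimation with an unknown user}
Algorithm~\ref{alg} repeats small steps away from a point $u$ and back. It then looks for a user model and a gradient that explain the answers. Recovering a scale from ordered differences is the subject of difference measurement \cite{krantz}, and fitting a utility through a system of inequalities goes back to Afriat \cite{afriat}.

Given $\Lambda,\varepsilon,\Sc,\eta$ and a failure probability $\beta\in(0,1)$, set
\begin{gather*}
L=\lceil\Lambda\ln(\Lambda^3/\varepsilon)\rceil,\qquad B=5\sqrt n\,\Lambda^3L\varepsilon,\\
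\delta_r=r/(4\Lambda^3),\qquad \zeta_r=\delta_r\varepsilon/L,\\
N=\lceil4\eta^{-2}\ln(4nL|\Sc|/\beta)\rceil,\\
H=\lceil\Lambda\ln(\Lambda+2L\Lambda^{L+3}/\varepsilon)\rceil .
\end{gather*}

\begin{algorithm}[t]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\caption{Round-trip probe}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $u$ with $\|u\|\le1$, and $\Lambda,\Psi,\varepsilon,\Sc,\eta,\beta$
\STATE hold $u$ for $H+\lceil\Lambda\ln(3/\delta_{\min\Sc})\rceil$ steps;
\FOR{$r\in\Sc$ in increasing order, and $i=1,\dots,n$}
\STATE repeat $N$ times: hold $u+\delta_r\mathbf e_i$ for $H$ steps, then $u$ for $H$ steps;
\STATE for $l\le L$, record the frequency $\hat p^{\pm}_{r,i,l}$ of ``better'' at the $l$th step after the outward $(+)$ and return $(-)$ switches;
\ENDFOR
\STATE if some consistent $(\psi,g)$ has $\|g\|\ge8\Lambda^2B$, choose one and set $\hat g=g/\|g\|$; otherwise set $\hat g=0$;\label{line:fit}
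\ENSURE $\hat g$
\end{algorithmic}
\end{algorithm}

In Line~\ref{line:fit}, $(\psi,g)\in\Psi\times\R^n$ is \emph{consistent} if there are numbers $d^\pm_{r,i,l}\in[-r/2,r/2]$ such that, for all indices,
\begin{gather}
\Big|\sum_{l=1}^Ld^\pm_{r,i,l}\pm\delta_rg^{(i)}\Big|\le2\delta_r\varepsilon,\label{eq:c1}\\
\bar\psi(d-\zeta_r)-\tfrac\eta2\le\arcsin\sqrt{\hat p}\le\bar\psi(d+\zeta_r)+\tfrac\eta2.\label{eq:c2}
\end{gather}
In \eqref{eq:c2}, $d$ and $\hat p$ carry the same indices. For a known user, these conditions confine each $g^{(i)}$ to an interval. For a general family they form a feasibility problem, whose computational cost we do not study.

The controller runs projected descent in the direction $-\hat g$, with one probe per iteration. Its parameters are given in Appendices~\ref{pf:main} and~\ref{pf:rate}.

\section{Performance Analysis}
We begin with the accuracy of one probe.

\begin{lemma}\label{lem:probe}
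Let Assumptions~\ref{as:plant}--\ref{as:user} hold. Let $\Psi$ be a single function or a family of continuous functions, contain the true user, and be resolved by $(\Sc,\eta)$ at level $\varepsilon$. Suppose that Algorithm~\ref{alg} starts with $\|x-h(u)\|\le3\Lambda$ and $\|u-u^*\|\ge8\Lambda^3B$. Then, with probability at least $1-\beta$,
\[
\big\|\hat g-\nabla\obj(u)/\|\nabla\obj(u)\|\big\|\le1/(2\Lambda^2).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{pf:probe}.\end{proof}

\begin{remark}
The fitted user may be wrong. However, the half-plane in \eqref{eq:w} gives an inequality between true and fitted improvements, and it survives summation over a transient. The return trip supplies the reverse inequality. The two gradients are then nearly parallel.
\end{remark}

For the converse we need a plant that moves two utilities to arbitrary targets using only increments in $G_0$. A \emph{pulse system} with constant $c\in(0,1]$ assigns to every unit vector $\theta\in\R^2$ and every $r>0$ an $r$-Lipschitz path $\pi_{\theta,r}:[0,1]\to\R^2$ with
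\[
\pi_{\theta,r}(0)=0,\qquad\ip{\pi_{\theta,r}(1)}{\theta}\ge cr.
\]
The path need not depend continuously on $(\theta,r)$.

\begin{lemma}\label{lem:track}
For every pulse system there is a finite-dimensional system $x_{k+1}=F(x_k,\xi_k)$, with input $\xi\in\R^2$ and a pair $z$ of state coordinates, that has the following properties. All constants, including $C$, depend only on $c$.

(i) $F$ is globally Lipschitz. The system is globally exponentially stable, uniformly over constant inputs. Its steady-state map is linear and gives $z=\xi$.

(ii) Let the inputs lie in an axis-parallel rectangle $Q$, and start at the steady state of a point of $Q$. For each $k$ there is $v_k\in Q$ such that $e_k=v_k-z_k$ satisfies $\|e_k\|\le C\operatorname{diam}Q$. Moreover, $z_{k+1}-z_k$ is zero or lies on a path $\pi_{\theta,r}$ with
\[
r\le\|e_k\|,\qquad\big\|\theta-e_k/\|e_k\|\big\|\le c/2.
\]
\end{lemma}
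\begin{proof}See Appendix~\ref{pf:track}.\end{proof}

\begin{remark}
A discontinuous system could always apply the endpoint of a suitable path. A continuous one must sometimes use intermediate points, and these can increase the error. This is the kind of obstruction found by Brockett \cite{brockett}, which time-varying feedback can remove \cite{coron}. An exponentially stable, time-invariant plant has no persistent clock, so the proof builds one from the motion of its own input.
\end{remark}

\begin{lemma}\label{lem:mask}
Let $\psi_1,\psi_2$ be confusable, and either equal or both continuous. Let $J_1,J_2:U\to\R$ be any Lipschitz functions. There are $\tau>0$, one plant satisfying Assumption~\ref{as:plant} for some $\Lambda$, and two linear utilities with $\obj_i=\tau J_i$, whose improvements satisfy
\[
\psi_1(d_{1,k})=\psi_2(d_{2,k})
\]
for every input sequence and every $k$.
\end{lemma}
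\begin{proof}See Appendix~\ref{pf:mask}.\end{proof}

Lemmas~\ref{lem:probe} and~\ref{lem:mask} lead to the main result.

\begin{theorem}\label{th:main}
An admissible family $\Psi$ can be served if and only if no pair in $\Psi$ is confusable. The condition remains necessary if the controller knows $f$ and measures the state.
\end{theorem}
\begin{proof}See Appendix~\ref{pf:main}.\end{proof}

The same tools give convergence times. For a known user, the relevant quantity is the \emph{sensitivity}
\begin{equation}
s_\psi(\varepsilon)=\sup_{0<r\le\varepsilon}\ \inf_{|t|\le r}\big[\bar\psi(t+\varepsilon r)-\bar\psi(t)\big].
\end{equation}
The controller chooses the scale $r$ of its experiment. The plant then chooses the improvement $t$ at which the user discriminates worst.

\begin{theorem}\label{th:rate}
Let $\varepsilon\in(0,1]$, $\beta\in(0,1)$ and $\ell=1+\ln(1/\varepsilon)$.

(a) Let $\Psi$ be as in Lemma~\ref{lem:probe}. A controller that knows $\Lambda$ achieves the following on all of $\Pl(\Lambda)$. With probability at least $1-\beta$, $\|u_k-u^*\|\le C\varepsilon\ell$ for all
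\begin{equation}\label{eq:time}
k\ge C\Big(\frac{|\Sc|\ell^2}{\eta^2}\ln\frac{2|\Sc|\ell}{\beta}+\ell\ln\frac1{\min\Sc}\Big),
\end{equation}
where $C$ depends only on $n$ and $\Lambda$.

(b) If $\psi$ is known and H\"older continuous, and $s_\psi(\varepsilon)>0$, the right side of \eqref{eq:time} can be replaced by $C's_\psi(\varepsilon)^{-2}\ell^2\ln(2\ell/\beta)$. Here $C'$ also depends on the H\"older parameters.

(c) There is an absolute constant $\Lambda_0$ such that the following holds for every response function $\psi$. If a controller achieves $\|u_T-u^*\|<\varepsilon/10$ with probability at least $3/4$ on all of $\Pl(\Lambda_0)$, then
\[
s_\psi(\varepsilon)>0\quad\text{and}\quad T\ge\tfrac14s_\psi(\varepsilon)^{-2}.
\]
This holds even if it knows $\psi$ and $f$ and measures the state.
\end{theorem}
\begin{proof}See Appendix~\ref{pf:rate}.\end{proof}

\section{Examples}\label{sec:ex}
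The statements of this section are verified in Appendix~\ref{pf:ex}. By a \emph{prospect-theory user} we mean $\psi=\sigma\circ v$, with the value function of \cite{tk},
\[
v(t)=t^{\alpha_+}\ \ (t\ge0),\qquad v(t)=-\kappa|t|^{\alpha_-}\ \ (t<0).
\]
The numbers $\alpha_\pm,\kappa$ are positive. The link $\sigma:\R\to[0,1]$ is \emph{regular}: it is nondecreasing, has a Lipschitz derivative, and $\sigma'(0)>0$. It may be asymmetric or biased.

\subsection{A known user}
Let $j(r)$ be the greatest length of an interval in $[-r,r]$ on which $\psi$ is constant.

\begin{corollary}\label{cor:known}
A known user can be served if and only if $\liminf_{r\downarrow0}j(r)/r=0$.
\end{corollary}

Every response function that is strictly increasing near zero qualifies. The noise-free user does not, although this user is the easiest one in the static problem. Randomness in the answers is what reveals the size of an improvement.

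A user with a perception threshold $\vartheta>0$ also fails. For the logistic link applied to $\operatorname{sign}(t)(|t|-\vartheta)_+$ with small $\vartheta$, the best attainable accuracy on $\Pl(\Lambda)$, $\Lambda\ge\Lambda_0$, is $\sqrt\vartheta$ up to a factor $O(\ln(1/\vartheta))$.

For a known prospect-theory user, let $\alpha=\max\{\alpha_+,\alpha_-\}$. On the same classes, the optimal time to reach accuracy $\varepsilon$ is, up to logarithmic factors,
\begin{equation}\label{eq:pt}
\varepsilon^{-2-2\alpha}\ \text{ if }\alpha\le1,\qquad\varepsilon^{-4\alpha}\ \text{ if }\alpha\ge1.
\end{equation}

\subsection{An unknown user}
\begin{corollary}\label{cor:unknown}
(a) One controller serves the family of all prospect-theory users.

(b) Fix $m\ge4$. Consider all continuous response functions with $|\psi(t)-\psi(0)-c_\pm t|\le mt^2$ for $0\le\pm t\le1$, for some unknown slopes $c_\pm\in[1/m,m]$. On $\Pl(\Lambda)$, $\Lambda\ge\Lambda_0$, the optimal time to reach accuracy $\varepsilon$ is $\varepsilon^{-4}$ up to logarithmic factors.

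(c) There are two Lipschitz, symmetric, strictly increasing response functions that can be served separately but not together. One of them is the Bradley--Terry model.
\end{corollary}

By (b), unknown loss aversion costs at most logarithmic factors. By (c), monotonicity and symmetry alone are not enough prior knowledge.

\section{Conclusion}
We characterized the admissible families of users for which consecutive comparisons can steer every Lipschitz, exponentially stable plant to the minimizer of a smooth, strongly convex steady-state utility. Loss aversion, power-law perception and bias can be overcome without being known. Perception thresholds and noise-free answers cannot. Natural next questions are the corresponding characterization under persistent disturbances, and optimal convergence times for general families of unknown users.

\appendix
We use three standard facts about the Hellinger affinity $\mathcal A=\int\sqrt{dP\,dP'}$ of two laws \cite[Ch.~2]{tsybakov}. Their total variation distance is at most $\sqrt{1-\mathcal A^2}$. Their Kullback--Leibler divergence is at least $-2\ln\mathcal A$. For Bernoulli laws with parameters $p,p'$, one has $\mathcal A=\cos\Delta$ with $\Delta=\arcsin\sqrt p-\arcsin\sqrt{p'}$, so the divergence is at least $\Delta^2$. Auxiliary symbols are local to each proof.

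\subsection{Proof of Lemma~\ref{lem:probe}}\label{pf:probe}
\begin{proof}
\emph{The truth is consistent.} Fix $r$ and drop it from the subscripts. Consider a switch from $u'$ to $u''$ of length $\delta$, starting exactly at $h(u')$. Let $y_0=\obj(u')$, and let $y_l$ be the utility at the $l$th step after the switch. Since $\|\nabla\obj\|\le3\Lambda\le\Lambda^3$ on $U$,
\[
|y_l-\obj(u'')|\le\Lambda^3\delta e^{-l/\Lambda}\qquad(l\ge0).
\]
Hence $d_l=y_{l-1}-y_l$ lies in $[-r/2,r/2]$, and $\sum_{l\le L}d_l$ is within $\delta\varepsilon$ of $\obj(u')-\obj(u'')$. The Taylor remainder at $u$ is at most $\Lambda\delta^2/2\le\delta\varepsilon$. Thus \eqref{eq:c1} holds for $g=\nabla\obj(u)$.

Put $E=\zeta/(2\Lambda^{L+1})$. The choice of $H$ gives
\begin{equation}\label{eq:dwell}
\Lambda e^{-H/\Lambda}\le E/(E+\Lambda\delta)\le1/2.
\end{equation}
The initial hold brings the state within $E$ of $h(u)$, for the smallest $r$. Since $E$ increases with $r$, induction with \eqref{eq:dwell} shows that every switch starts within $E$ of the preceding steady state. The first $L$ actual improvements therefore differ from $d_l$ by at most $2\Lambda^{L+1}E=\zeta$.

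The inputs within a probe do not depend on its answers. Each $\hat p$ is thus an average of $N$ independent Bernoulli variables with means in $[\psi(d_l-\zeta),\psi(d_l+\zeta)]$. By the Chernoff bound, each inequality in \eqref{eq:c2} fails with probability at most $e^{-N\eta^2/4}$. There are $4nL|\Sc|$ of them. So the true pair $(\psi_1,g_1)$ is consistent with probability at least $1-\beta$, and we work on this event.

\emph{Consistent gradients are nearly parallel.} Strong convexity gives $\|g_1\|\ge8\Lambda^2B$. The algorithm therefore selects some $(\psi_2,g_2)$ with $\|g_2\|\ge8\Lambda^2B$. Take $r\in\Sc$ with $w(r,\eta)\le\varepsilon r$ for this pair, and a minimizer $\theta=\pm(\lambda,\lambda-1)$ in \eqref{eq:w}.

Let $d,d'$ be the numbers that the two pairs assign to one index. Consider the segment from $(d-\zeta,d'+\zeta)$ to $(d+\zeta,d'-\zeta)$, which lies in $[-r,r]^2$. By \eqref{eq:c2}, $\bar\psi_1(t_1)-\bar\psi_2(t_2)$ is at most $\eta$ at its start and at least $-\eta$ at its end. For continuous functions, the segment therefore meets $G_\eta$. The same holds if $\psi_1=\psi_2$: either it meets the diagonal, or its endpoint nearest the diagonal is in $G_\eta$. Hence $\ip{\theta}{(d,d')}\le\varepsilon r+\zeta$.

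Sum over $l$, once for the outward and once for the return switch. By \eqref{eq:c1},
\[
\delta\,|\lambda g_1^{(i)}-(1-\lambda)g_2^{(i)}|\le L(\varepsilon r+\zeta)+2\delta\varepsilon\le5\Lambda^3L\varepsilon\delta.
\]
So $a=\lambda g_1$ and $b=(1-\lambda)g_2$ satisfy $\|a-b\|\le B$ and $\max\{\|a\|,\|b\|\}\ge4\Lambda^2B$. Both are nonzero, and their normalizations differ by at most $2\|a-b\|/\max\{\|a\|,\|b\|\}\le1/(2\Lambda^2)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:track}}\label{pf:track}
\begin{proof}
\emph{Step 1: constants.} Assign the frequencies $\omega_\vs=1,3,5,7$ to the four sign vectors $\vs\in\{\pm1\}^2$. Let $\mathcal Z$ be the set of functions on $[0,1]$ of the form
\[
\varphi(t)=\frac12+\frac18\sum_\vs\sum_{l=0}^1A_{\vs,l}\cos(2^{-l}\omega_\vs st+\phi_{\vs,l}),
\]
with $s\in[1,2]$, arbitrary phases, $A_{\vs,l}\in[0,1]$ and $\max A_{\vs,l}\ge1/2$. The eight frequencies are distinct, so each $\varphi$ is analytic and nonconstant. The set $\mathcal Z$ is compact in the uniform norm. Hence there is $K$ such that
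\begin{equation}\label{eq:anti}
\operatorname{Leb}\{t:|\varphi(t)-y|\le2/K\}\le c/400
\end{equation}
for all $\varphi\in\mathcal Z$ and $y\in[0,1]$. Otherwise a limit function would have a level set of positive measure.

Let $M\ge8$ be a large integer, fixed in Step~7 in terms of $c$ and $K$, and let $W=M^2$. For $\kappa>0$ put $\rho=e^{-c\kappa/16}$ and $\gamma=1-\rho$. Choose $\kappa\le c/4$ last, so small that
\begin{equation}\label{eq:nu}
\nu:=\Big(\frac{1+2\kappa}{\rho}\Big)^W\le\frac{2M+2}{2M+1}.
\end{equation}

\emph{Step 2: a prefilter.} We remove rapid reversals with the classical opening--closing filter \cite{rohwer}. For a scalar sequence $y$, let
\[
(\mathsf Oy)_k=\max_{I\ni k}\min_{i\in I}y_i,\qquad(\mathsf Cy)_k=\min_{I\ni k}\max_{i\in I}y_i,
\]
where $I$ ranges over sets of $2W$ consecutive integers.

The sequence $\mathsf{CO}y$ is monotone on every such set. Indeed, both operators commute with thresholding. On binary sequences, $\mathsf O$ deletes the runs of ones shorter than $2W$, and $\mathsf C$ then fills the runs of zeros shorter than $2W$. No short run remains at any threshold, whereas a failure of monotonicity would produce one.

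Apply the filter to each coordinate and set $v_k=(\mathsf{CO}\xi)_{k-4W}$ and $\Delta v_k=v_k-v_{k-1}$. The state is
\[
x_k=(\xi_{k-1},\dots,\xi_{k-9W},a_k,z_k),\qquad a_k\in\R.
\]
The vectors $v_{k-W},\dots,v_{k+1}$ are Lipschitz functions of $x_k$.

\emph{Step 3: a clock.} In the right sides of Steps 3 and 4, $a_k$ stands for $|a_k|$. Recent motion is measured by
\[
a_{k+1}=\rho a_k+\|\Delta v_{k+1}\|_1.
\]
For each $\vs$, put
\begin{gather*}
p^\vs_k=\ip{\vs}{v_k}-a_k,\qquad q^\vs_k=\|\Delta v_k\|_1-\ip{\vs}{\Delta v_k}\ge0,\\
b^\vs_k=\textstyle\sum_{i=0}^{W-1}q^\vs_{k-i}.
\end{gather*}
Then
\begin{equation}\label{eq:clock}
p^\vs_{k+1}-p^\vs_k=\gamma a_k-q^\vs_{k+1}.
\end{equation}
So $p^\vs$ advances at speed $\gamma a_k$ whenever $v$ moves within the quadrant $\vs$ or rests.

For $j\in\mathbb Z$, let $\chi_j(a)=(1-|\log_2a-j|)_+$. For $a_k\ne0$, define $m^\vs_k=(1-b^\vs_k/(\gamma a_k))_+$ and
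\[
Z_k=\frac12+\frac18\sum_{\vs,j}m^\vs_k\,\chi_j(a_k)\cos\frac{\omega_\vs p^\vs_k}{\gamma M2^j}\in[0,1].
\]

\emph{Step 4: the update of $z$.} Take equally spaced unit vectors $\theta_i$, at angular spacing at most $c/2$, with the associated piecewise linear partition of unity in the angle. For $e\ne0$, let $\mu_{ij}(e)$ be the $i$th angular weight of $e$ times $\chi_j(\kappa\|e\|)$. These weights sum to one, and at most four are positive. If $\mu_{ij}(e)>0$, then
\begin{equation}\label{eq:active}
\big\|\theta_i-e/\|e\|\big\|\le c/2,\qquad\kappa\|e\|/2\le2^j\le2\kappa\|e\|.
\end{equation}
Tile $[0,1]$ by intervals $I_{ij}(e)$ of lengths $\mu_{ij}(e)$, in lexicographic order. They have at most five distinct endpoints. Each endpoint is locally Lipschitz in $e$ with constant $O(1/\|e\|)$. Here and below, $O(\cdot)$ hides constants that depend on $c$ but not on $K,M,\kappa$.

Let $\tilde e_k$ be the projection of $e_k=v_k-z_k$ onto the disc of radius $3a_k$ centered at zero. Define
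\begin{gather*}
P_k=\sum_{i,j}\pi_{\theta_i,2^j}\big(\min\{1,K\operatorname{dist}(Z_k,\R\setminus I_{ij}(\tilde e_k))\}\big),\\
z_{k+1}=v_k-\tilde e_k+P_k,
\end{gather*}
with $P_k=0$ if $\tilde e_k=0$. At most one term is nonzero, and $\|P_k\|\le2\kappa\|\tilde e_k\|$.

Call step $k$ \emph{complete} if $\tilde e_k\ne0$ and $Z_k$ is at least $1/K$ from all endpoints. Then $P_k$ is the end of its path. With $r=2^j$ and $e=\tilde e_k$, \eqref{eq:active} gives
\begin{equation}\label{eq:complete}
\|e-P_k\|^2\le\|e\|^2-cr\|e\|+r^2\le(1-c\kappa/4)\|e\|^2.
\end{equation}

\emph{Step 5: property (i).} On the open set $\tilde e\ne0$, the local Lipschitz constant of $Z$ is at most a constant times $1/|a|\le3/\|\tilde e\|$. The endpoints obey a bound of the same form, and the active paths are $2\kappa\|\tilde e\|$-Lipschitz. So the local Lipschitz constants of $P$ are uniformly bounded there. Since $P$ is continuous and vanishes elsewhere, $P$ and $F$ are globally Lipschitz.

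Under a constant input $\xi$, the state $(\xi,\dots,\xi,0,\xi)$ is an equilibrium. During the first $9W$ steps, the distance to it grows by a bounded factor. Afterwards $v_k=\xi$, $a_{k+1}=\rho a_k$ and $\|z_{k+1}-\xi\|\le6a_k$. This proves (i).

\emph{Step 6: property (ii).} Here $v_k\in Q$ and $0\le a_k\le2\operatorname{diam}Q/\gamma$. It suffices to show that $\|e_k\|\le3a_k$ for all $k$. The projection is then inactive, so $z_{k+1}-z_k=P_k$, and \eqref{eq:active} gives (ii).

Divide time into epochs of $W$ steps. We show by induction that $\|e\|\le2a$ at the start of each epoch. Initially $e=0$. Shift time so that the epoch starts at $0$, and let $S_k=\sum_{i=1}^k\|\Delta v_i\|_1$. While the projection is inactive, $e_{k+1}=e_k-P_k+\Delta v_{k+1}$. Thus, for $k\le W$,
\[
\|e_k\|\le(1+2\kappa)^W(\|e_0\|+S_k),\quad a_k\ge\rho^W(a_0+S_k).
\]
It follows that $\|e_k\|\le2\nu a_k\le3a_k$ throughout the epoch. By \eqref{eq:nu}, the same inequalities give $\|e_W\|\le2a_W$ if $\|e_0\|\le a_0$ or $S_W\ge a_0/M$. The remaining case is
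\begin{equation}\label{eq:quiet}
a_0<\|e_0\|\le2a_0,\qquad S_W<a_0/M.
\end{equation}
Step~7 shows that at most $cW/40$ steps are then incomplete. An incomplete pulse multiplies the error by at most $e^{2\kappa}$. By \eqref{eq:complete}, a complete one multiplies it by at most $e^{-c\kappa/8}$. The product over the epoch is at most
\[
\exp\big(c\kappa W(\tfrac1{20}-\tfrac{39}{320})\big)\le\rho^W.
\]
Hence $\|e_W\|\le\rho^W(2a_0+\nu S_W)\le2a_W$, as required.

\emph{Step 7: most steps are complete under \eqref{eq:quiet}.} By \eqref{eq:nu}, $2\kappa W\le1/(2M)$ and $\rho^W\ge1-1/M$. Throughout the epoch,
\[
|a_k-a_0|\le a_0/M,\qquad\|e_k-e_0\|\le4a_0/M.
\]
So the endpoints stay within $O(1/M)$ of a fixed set $Y\subset[0,1]$ of at most five points. Also $\chi_j(a_k)$ is within $O(1/M)$ of $\chi_j(a_0)$, and $m^\vs_k$ is within $O(1/M)$ of $\hat m^\vs_k=(1-b^\vs_k/(\gamma a_0))_+$.

The total variation of $\hat m^\vs$ over the steps $0,\dots,W-1$ is at most $4$. To see this, let $k_1,k_2$ be the first and last of these steps at which it is positive, if any. The terms entering $b^\vs$ between them all belong to $b^\vs_{k_2}<\gamma a_0$. The terms leaving all belong to $b^\vs_{k_1}<\gamma a_0$. This contributes at most $2$, and the two boundary jumps contribute at most $2$.

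Split the epoch into $M$ blocks of $M$ steps. In all but $16\sqrt M$ blocks, every $\hat m^\vs$ varies by at most $M^{-1/2}$. Fix such a block, and number its steps $i=0,\dots,M-1$. If $\hat m^\vs$ vanishes at its last step, then $\vs$ contributes $O(M^{-1/2})$ to $Z$ in the block. Otherwise the terms $q^\vs$ in the block sum to less than $\gamma a_0$. For each $j$ with $\chi_j(a_0)>0$, \eqref{eq:clock} then shows that the phase at step $i$ is
\[
\text{const}+\omega_\vs\frac{a_0}{2^j}\frac iM+O(1/M).
\]
By Step~2, both coordinates of $v$ are monotone on $\{-W,\dots,W-1\}$. Hence some $\vs$ has $\hat m^\vs=1$ throughout the epoch. Consequently there is $\varphi\in\mathcal Z$ such that $Z$ equals $\varphi(i/M)+O(M^{-1/2})$ at every step $i$ of the block.

Functions in $\mathcal Z$ have uniformly bounded derivatives. For $M$ large in terms of $c$ and $K$, an incomplete step $i$ therefore forces $\operatorname{dist}(\varphi(t),Y)\le2/K$ on all of $[i/M,(i+1)/M]$. By \eqref{eq:anti}, at most a fraction $c/80$ of the block is incomplete. Requiring also $16/\sqrt M\le c/80$ gives the claim.
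\end{proof}

\subsection{Proof of Lemma~\ref{lem:mask}}\label{pf:mask}
\begin{proof}
Choose $c_0\in(0,1]$ and $r_0>0$ with $w(r,0)>c_0r$ for $r\le r_0$. Write $G(r)=G_0\cap[-r,r]^2$. These sets are nonempty, so $0\in G_0$, by continuity or because $\psi_1=\psi_2$.

\emph{Endpoints.} We claim that for every unit $\theta$ and $r\le r_0$, some $p\in G(r)$ has $\ip\theta p\ge c_0r/4$. If $\theta^{(1)}\theta^{(2)}\le0$, this follows from \eqref{eq:w}. Suppose that both coordinates are positive, the negative case being symmetric. If one is below $c_0/4$, use the point that \eqref{eq:w} provides for the nearest coordinate direction. Otherwise use a point $p\in G(r)$ with $p\ge0$ and $\|p\|_\infty=r$. For equal users, $(r,r)$ is such a point. For continuous users, apply the intermediate value theorem to $\psi_1(t_1)-\psi_2(t_2)$ along the broken line through $(r,0),(r,r),(0,r)$.

\emph{Paths.} Every $p=(t_1,t_2)\in G(r)$ is joined to $0$ within $G_0$ by a path of length at most $4r$. For equal users, go through $(t_1,t_1)$. For continuous users with $t_1t_2<0$, monotonicity makes each $\psi_i$ constant between $0$ and $t_i$, so the straight segment works.

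Now let $p\ge0$, the case $p\le0$ being symmetric. For $0\le s\le t_1+t_2$, let $y(s)$ be the least $y\ge(s-t_2)_+$ with $\psi_1(y)\ge\psi_2(s-y)$. The reverse inequality holds at $y=(s-t_2)_+$, and $y=\min\{s,t_1\}$ is feasible. Hence $(y(s),s-y(s))\in G_0$, and this path runs from $0$ to $p$. Monotonicity gives $0\le y(s')-y(s)\le s'-s$ for $s'\ge s$, so its length is at most $2r$.

\emph{The plant.} For $r\le4r_0$, let $\pi_{\theta,r}$ traverse at constant speed the path to the point found in $G(r/4)$. For larger $r$, let $\pi_{\theta,r}(s)=sr\theta$. This is a pulse system with $c=c_0/16$. Take $F$ from Lemma~\ref{lem:track}, and set
\[
f(x,u)=F\big(x,-\tau(J_1(u),J_2(u))\big),\qquad\Phi_i=-z^{(i)},
\]
with $x_0=h(0)$. Then $\obj_i=\tau J_i$. For small $\tau$, Lemma~\ref{lem:track}(ii) shows that only paths with $r\le4r_0$ are used. So $(d_{1,k},d_{2,k})=z_{k+1}-z_k\in G_0$ for all inputs.
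\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{pf:main}
\begin{proof}
\emph{Necessity.} Apply Lemma~\ref{lem:mask} with $J_1=\|u\|^2$ and $J_2=\|u-\mathbf e_1\|^2$. The plant is the same in both instances. Under any controller, inputs, states and answers therefore have the same joint law. The inputs cannot converge almost surely to both minimizers.

\emph{Sufficiency: resolution.} For a single user, let $j(r,\eta)$ be the supremum of $|t_1-t_2|$ on $G_\eta\cap[-r,r]^2$. Then
\begin{equation}\label{eq:j}
j(r,\eta)/4\le w(r,\eta)\le j(r,\eta)/2.
\end{equation}
The upper bound uses $\lambda=1/2$. For the lower bound, the points $\pm(r,r)$ contribute $|2\lambda-1|r$ in \eqref{eq:w}. Nearly extremal pairs, in the appropriate order, contribute at least $j(r,\eta)/2-|2\lambda-1|r$ in the limit.

Moreover, $j(r,\eta)\to j(r,0)$ as $\eta\downarrow0$, because $\psi$ is constant on the interior of any limit of the corresponding intervals. Choosing $r\le\varepsilon$ with $w(r,0)<\varepsilon r/2$, and then $\eta$ small, resolves the user at level $\varepsilon$.

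Next consider a compact family of continuous users with no confusable pair. For each pair, choose $r\le\varepsilon$ with $w(r,0)<\varepsilon r$, and a minimizing $\theta$. On the compact set $\{p\in[-r,r]^2:\ip\theta p\ge\varepsilon r\}$, the function $|\bar\psi_1(t_1)-\bar\psi_2(t_2)|$ is bounded away from zero. So $w(r,\eta)\le\varepsilon r$ for some $\eta>0$ and all pairs in a neighborhood. A finite subcover gives $(\Sc,\eta)$.

Thus $\Psi$ is an increasing union of families $\Psi_m$, each of which can be resolved at every level.

\emph{Sufficiency: the controller.} Start at $c_2=0$. In stage $m\ge2$, run Algorithm~\ref{alg} at $c_m$ with $\Lambda=m$, the family $\Psi_m$ and $\beta=2^{-m}$. Use a level $\varepsilon$ so small that $8m^3B\le1/m$,\ which also gives $\varepsilon\le1/m$. Let $c_{m+1}$ be the projection of $c_m-\hat g/m$ onto the unit ball.

Fix an instance in $\Pl(\Lambda_*)$. For large $m$ it lies in $\Pl(m)$, and the user lies in $\Psi_m$. By \eqref{eq:dwell}, every hold then at least halves the distance to the current steady state, with overshoot at most $\Lambda_*$. The input jumps tend to zero, so $\|x_k-h(u_k)\|\to0$. In particular, the condition on the state in Lemma~\ref{lem:probe} eventually holds.

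Let $D_m=\|c_m-u^*\|$. By smoothness and strong convexity, the normalized gradient has inner product at least $D_m/\Lambda_*^2$ with $c_m-u^*$. By Lemma~\ref{lem:probe} and the Borel--Cantelli lemma, almost surely
\begin{equation}\label{eq:descent}
\ip{\hat g}{c_m-u^*}\ge D_m/(2\Lambda_*^2)
\end{equation}
for all large $m$ with $D_m\ge1/m$. If $D_m\ge2\Lambda_*^2/m$, this gives
\[
D_{m+1}^2\le D_m^2-D_m/(2\Lambda_*^2m).
\]
Otherwise $D_{m+1}\le(2\Lambda_*^2+1)/m$. Since $\sum1/m$ diverges, $D_m\to0$. Hence $u_k\to u^*$ and $x_k\to h(u^*)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:rate}}\label{pf:rate}
\begin{proof}
(a) Let $c_0=0$ and $R_m=(1-1/(8\Lambda^4))^m$. While $R_m\ge16\Lambda^3B$, probe at $c_m$ and project $c_m-R_m\hat g/(2\Lambda^2)$ onto the unit ball to obtain $c_{m+1}$. Then hold the last center forever. There are $O(\ell)$ probes, and we divide $\beta$ equally among them. Each lasts $O(|\Sc|NH+\ln(1/\min\Sc))$ steps, with $H=O(\ell)$, which gives \eqref{eq:time}. Each ends within distance $1$ of its steady state, so the next starts within $3\Lambda$ of its own.

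Suppose that no probe fails and that $D_m=\|c_m-u^*\|\le R_m$. If $D_m\ge R_m/2$, then \eqref{eq:descent} holds with $\Lambda_*=\Lambda$, and
\[
D_{m+1}^2\le D_m^2-\frac{R_mD_m}{2\Lambda^4}+\frac{R_m^2}{4\Lambda^4}\le\Big(1-\frac1{4\Lambda^4}\Big)R_m^2.
\]
Otherwise $D_{m+1}\le5R_m/8$. In both cases $D_{m+1}\le R_{m+1}$. The final error is below $16\Lambda^3B=O(\varepsilon\ell)$.

(b) Let $\eta=s_\psi(\varepsilon)/2$. Some $r\le\varepsilon$ has $\bar\psi(t+\varepsilon r)-\bar\psi(t)>\eta$ for all $|t|\le r$. Then $j(r,\eta)\le\varepsilon r$, so $(\{r\},\eta)$ resolves the user by \eqref{eq:j}. Since $\bar\psi$ is also H\"older, $\ln(1/r)=O(1+|\ln\eta|)$. The second term in \eqref{eq:time} is therefore absorbed by the first.

(c) Fix $\eta>s_\psi(\varepsilon)$, and consider
\[
G^*=\{p:(p^{(1)},p^{(1)}+\varepsilon p^{(2)})\in G_\eta\}.
\]
It contains the horizontal axis. For each $s\in(0,\varepsilon]$ there is $t\in[-s,s]$ with $\bar\psi(t+\varepsilon s)-\bar\psi(t)\le\eta$. So $G^*$ contains the broken lines
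\begin{gather*}
0\to(t,0)\to(t,s),\\
0\to(t+\varepsilon s,0)\to(t+\varepsilon s,-s),
\end{gather*}
each of length at most $3s$.

We define a pulse system with $c=1/8$. If $|\theta^{(1)}|>1/4$, use a horizontal segment of length $r$. If $|\theta^{(1)}|\le1/4$ and $r\le3\varepsilon$, use the broken line with $s=r/3$ whose vertical direction agrees with $\theta^{(2)}$. Its endpoint has inner product at least $s(\sqrt{15}-2)/4\ge r/8$ with $\theta$. In the remaining case, use the segment from $0$ to $r\theta$.

Drive the system of Lemma~\ref{lem:track}, from its steady state at $u=0$, with
\[
\xi(u)=\Big(-\tfrac12\|u\|^2,\ \tfrac\varepsilon4\sin(u^{(1)}/\varepsilon)\Big).
\]
Set $\Phi_1=-z^{(1)}$ and $\Phi_2=-z^{(1)}-\varepsilon z^{(2)}$. Then
\[
\obj_1=\tfrac12\|u\|^2,\qquad\obj_2=\tfrac12\|u\|^2-\tfrac{\varepsilon^2}4\sin(u^{(1)}/\varepsilon).
\]
Both Hessians have eigenvalues in $[3/4,5/4]$, so both instances belong to $\Pl(\Lambda_0)$ for an absolute $\Lambda_0$. The minimizers are $0$ and $y\mathbf e_1$, where $y=(\varepsilon/4)\cos(y/\varepsilon)\ge\varepsilon/5$.

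We show by induction that $|z_k^{(2)}|\le\varepsilon/4$ and $z_{k+1}-z_k\in G^*$. This is clear for horizontal paths. For any other path used, Lemma~\ref{lem:track}(ii) shows that $e_k^{(2)}$ has the sign of $\theta^{(2)}$ and that
\[
r\le\|e_k\|\le|e_k^{(2)}|/0.9\le\varepsilon.
\]
The path is thus one of the broken lines. It moves $z^{(2)}$ toward $v_k^{(2)}\in[-\varepsilon/4,\varepsilon/4]$ by at most $r/3\le|e_k^{(2)}|$, which closes the induction.

Given any history, the laws of the next answer in the two instances therefore have squared affinity at least $(1-\eta^2)_+$. The laws of the first $T$ answers, together with the controller's randomness, have squared affinity at least $1-T\eta^2$. Their total variation distance is at most $\eta\sqrt T$. The two success events are disjoint, so $\eta\sqrt T\ge1/2$. Let $\eta\downarrow s_\psi(\varepsilon)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:ex}}\label{pf:ex}
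\begin{proof}
\emph{Known users.} Corollary~\ref{cor:known} follows from Theorem~\ref{th:main} and \eqref{eq:j}, because $j(r)=j(r,0)$.

For the threshold model, the choice $t=-\varepsilon r/2$ gives $s_\psi(\varepsilon)=0$ when $\varepsilon^2\le2\vartheta$. The choice $r=\varepsilon$ gives $s_\psi(\varepsilon)>0$ when $\varepsilon^2\ge4\vartheta$. Now apply Theorem~\ref{th:rate}.

For a prospect-theory user, $0<\sigma(0)<1$, so increments of $\bar\psi$ near zero are comparable to those of $v$. On the side with exponent $a$, the smallest increment over a length $\varepsilon r$ at scale $r$ is of order $\varepsilon^{\max\{1,a\}}r^a$. An interval containing zero has at least half its length on one side. Hence $s_\psi(\varepsilon)$ is of order $\varepsilon^{\alpha+\max\{1,\alpha\}}$, and Theorem~\ref{th:rate} gives \eqref{eq:pt}.

\emph{Corollary~\ref{cor:unknown}(a).} Restrict $\alpha_\pm,\kappa,\sigma'(0)$ to $[1/m,m]$, and the Lipschitz constant of $\sigma'$ to at most $m$. This gives a compact set by the Arzel\`a--Ascoli theorem, so the family is admissible.

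If $\psi_1(0)\ne\psi_2(0)$, then $G_0$ is empty near the origin. Otherwise it is locally the graph of an increasing function $g$, which on each side of zero is asymptotic to a multiple of a power. So $g(t)/t$ has one-sided limits in $[0,\infty]$, and $G_0$ has two tangent rays at the origin. Take $\theta\in\Theta$ orthogonal to the first ray, with nonpositive inner product with the second. Then $w(r,0)=o(r)$.

\emph{Corollary~\ref{cor:unknown}(b).} Put $r=\varepsilon/(8m^2)$, $\eta=r^2$ and $\Sc=\{r^2,r\}$. If $G_\eta$ misses $[-r^2,r^2]^2$, then $w(r^2,\eta)=0$. Otherwise $|\psi_1(0)-\psi_2(0)|\le(1+4m)r^2$, since $\sin^2$ is $1$-Lipschitz.

In that case, let $v_i$ be the piecewise linear approximation of $\psi_i-\psi_i(0)$. Every point of $G_\eta\cap[-r,r]^2$ has $|v_1(t_1)-v_2(t_2)|\le8mr^2$. It thus lies within $8m^2r^2$ of the two rays $\{v_1(t_1)=v_2(t_2)\}$. As in (a), $w(r,\eta)\le8m^2r^2=\varepsilon r$, and Theorem~\ref{th:rate}(a) applies. The lower bound holds because the family contains the Bradley--Terry user, whose sensitivity is of order $\varepsilon^2$.

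\emph{Corollary~\ref{cor:unknown}(c).} Let $\psi_1$ be logistic and $\psi_2=\psi_1\circ g$, where $g(t)=t(1+\frac14\sin\ln|t|)$ and $g(0)=0$. The function $g$ is odd, with derivative in $[1/2,3/2]$. Each user can be served by Corollary~\ref{cor:known}. For every $r$, however, $G_0$ contains $\pm t(5/4,1)$ and $\pm t'(3/4,1)$ for some $t,t'\in[e^{-2\pi}r/2,r/2]$. The convex hull of these points contains a disc about the origin of radius proportional to $r$. So the pair is confusable.
\end{proof}
\end{document}
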